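# A short proof of the posterior residual estimate for learning Hamilton–Jacobi equations via density coupling

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cui, Liu and Zhou bound the density-weighted $L^1$ residual of a neural network trained on Hamiltonian trajectories by integration, training and sampling errors. We give a short proof of their estimate. The residual and the difference quotient of the training error are values of one affine map, up to a Taylor remainder, so it suffices to compare two velocities. The proof needs no restriction on the step size and gives explicit constants. A union bound makes the estimate hold for all network parameters at once, and hence for parameters trained on the same samples.

**Key words.** Hamilton–Jacobi equation, density coupling, posterior estimate, Hoeffding's inequality

**MSC codes.** 65M15, 65M75, 68T07

## 1. Introduction

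This note concerns the accuracy of neural network approximations to the Hamilton–Jacobi (HJ) equation

$$
\partial_t u+H(x,\nabla u)=0,\qquad u(\cdot,0)=g,\qquad (x,t)\in\mathbb R^d\times[0,T]. \tag{1.1}
$$

In high dimensions, one can avoid a spatial grid by fitting a network to data computed along characteristics. Nakamura-Zimmerer, Gong and Kang [6] did this for optimal control problems. Cui, Liu and Zhou [2] derived such a scheme for (1.1) from Wasserstein Hamiltonian flows [1]. Their main result, [2, Theorem 3.1], bounds the residual of the network in the $L^1$ norm weighted by the law of the particles.

The proof in [2] is the only one we know. It differentiates the fitting error along the exact characteristic issued from each training point. This calls for three auxiliary estimates [2, Appendix E]:

- a Grönwall bound on the displacement, which brings in a condition on the step size;
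- a Lipschitz bound along that curve for an operator containing the product $\nabla^2\psi_\theta\,\partial_pH$;
- a comparison of the network's values at the end of that curve and at the next training point.

We expand the network along the straight segment between consecutive training points instead. All coefficients are then frozen at one point, and these three estimates are no longer needed. The proof has two steps.

1. One Taylor expansion bounds the residual at each training point.
2. Hoeffding's inequality converts the sample mean into an integral.

In [2], Hoeffding's inequality is applied to a fixed network, whereas the theorem concerns a network trained on the samples. We prove the theorem in both situations. For a fixed network, the second step is immediate. For a trained network, we round the parameters to a lattice whose mesh is proportional to the time step. The cost is absorbed by two terms already present in the estimate.

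Several ingredients come from earlier work. The idea of differencing the fitting error along a trajectory, the splitting into three errors, and the use of Hoeffding's inequality at each time node are due to [2]. Our expansion is the classical consistency calculation for a difference quotient. Parameter rounding and weighted union bounds are standard in learning theory [7, Chapters 4 and 7]. De Ryck and Mishra [3] combine coverings of parameter space with Hoeffding's inequality to treat residuals of physics-informed networks. No result of [2] is used below.

## 2. Supervised learning scheme via density coupling

In this section, we recall the scheme and fix the assumptions and constants.

### 2.1. Algorithm

Write $z=(x,p)$ and $|z|=|x|+|p|$. Let $\Phi_t$ be the flow of the vector field

$$V=(\partial_pH,\,-\partial_xH),$$

and let $\tilde\Phi_h$ be one step of a numerical integrator. Set $h=T/M$ and $t_i=ih$. An initial position $x_0$ generates the trajectory

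$$\tilde z_i=(\tilde x_i,\tilde p_i)=\tilde\Phi_h^{\,i}(x_0,\nabla g(x_0)).$$

Denote by $\tilde\rho_{t_i}$ the law of $\tilde x_i$ when $x_0\sim\rho_0$.

The scheme draws independent samples $x_0^{(1)},\dots,x_0^{(N)}$ from $\rho_0$. It then trains a network $\psi_\theta:\mathbb R^{d+1}\to\mathbb R$, with $\theta\in\mathbb R^D$, by minimizing the mean square of the errors

$$e_i^{(k)}=\nabla\psi_\theta(\tilde x_i^{(k)},t_i)-\tilde p_i^{(k)}.$$

As in [2], put

$$
\varepsilon_i^N=\frac1N\sum_{k=1}^N|e_i^{(k)}|,\qquad
\delta_i^{N,h}=\frac1N\sum_{k=1}^N\frac{|e_{i+1}^{(k)}-e_i^{(k)}|}{h}.
$$

For $i=M$, this definition uses one extra step of the integrator, which Remark 3.1 shows how to avoid. The residual and its modulus are

$$\mathcal R[\psi_\theta]=\nabla\big(\partial_t\psi_\theta+H(x,\nabla\psi_\theta)\big),\qquad f_\theta=|\mathcal R[\psi_\theta]|.$$

### 2.2. Assumptions and constants

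- **(A1)** The maps $\partial_pH$ and $\partial_xH$ are Lipschitz with constants $L_1$ and $L_2$. Moreover, $g\in\mathcal C^1$ and $\rho_0$ has compact support.
- **(A2)** The map $\tilde\Phi_h$ is continuous and has local truncation error of order $r\ge2$. That is, $|\tilde\Phi_h(z)-\Phi_h(z)|\le C(z)h^r$, with $C$ bounded on bounded sets.
- **(A3)** The derivatives $\nabla\psi_\theta$, $\nabla^2\psi_\theta$ and $\partial_t\nabla\psi_\theta=\nabla\partial_t\psi_\theta$ exist and are locally Lipschitz in $(\theta,x,t)$.

Apart from the regularity in $\theta$, these are the hypotheses used in [2]. Assumption (A3) holds for every feedforward or residual network with a $\mathcal C^3$ activation, including the $\tanh$ networks of [2]. Remark 3.2 proves the statement of [2] without regularity in $\theta$.

The field $V$ is Lipschitz with constant $L=L_1+L_2$, so its flow is global and continuous. By compactness, some ball $K=\{|z|\le\varrho\}$ contains $\Phi_s(\tilde z_i)$ for all $x_0\in\operatorname{supp}\rho_0$, $0\le i\le M+1$ and $0\le s\le h$. Set

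$$
Q=\{|x|\le\varrho\}\times[0,T+h],\qquad c=\sup_KC,\qquad b=\max_K|V|+ch^{r-1}.
$$

For a continuous function $f\ge0$ on $Q$, let $S_i(f)$ be the maximum of $f(\cdot,t_i)$ on $\operatorname{supp}\tilde\rho_{t_i}$. By (A1) and (A3), the following quantities are finite:

- $m=S_i(\|\nabla^2\psi_\theta\|)$;
- $\Lambda$, a common Lipschitz constant of $\nabla^2\psi_\theta$ and $\partial_t\nabla\psi_\theta$ on $Q$, for the norm $|x|+|t|$;
- $G$, a constant such that $\max_Q|f_\vartheta-f_\theta|\le G|\vartheta-\theta|_\infty$ whenever $|\vartheta-\theta|_\infty\le1$.

They are deterministic functions of $\theta$ and $i$, and do not involve $N$ or the samples.

Finally, we recall Hoeffding's inequality [5]. If $Y_1,\dots,Y_N$ are independent and identically distributed with values in $[0,S]$, then for every $a>0$,

$$
\mathbb P\Big(\mathbb EY_1-\frac1N\sum_{k=1}^NY_k>S\sqrt{\frac a{2N}}\Big)\le e^{-a}. \tag{2.1}
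$$

## 3. Bound on the residual

The following result is [2, Theorem 3.1], with explicit constants and without the condition $M\ge\max\{T,\frac T2Le^L\}$.

**Theorem 3.1 (Posterior estimate of the $L^1$ residual).** *Assume (A1)–(A3). Let $M,N\ge1$ and $\epsilon\in(0,1)$. With probability at least $1-\epsilon$, the inequality*

$$
\int_{\mathbb R^d}|\mathcal R[\psi_\theta](x,t_i)|\,d\tilde\rho_{t_i}(x)
\le\frac12\lambda h+\eta h^{r-1}+\delta_i^{N,h}+\nu\varepsilon_i^N
+R\sqrt{\frac{\ln M+\ln\frac2\epsilon}{2N}} \tag{3.1}
$$

*holds for all $i=1,\dots,M$ and all $\theta\in\mathbb R^D$, in particular for the trained parameter. Here*

$$
\lambda=\lambda_0+\frac{6G}{T},\qquad \lambda_0=\Lambda(1+b)^2+(m+1)Lb,\qquad \eta=(m+1)c,
$$

$$
\nu=mL_1+L_2,\qquad R=S_i(f_\theta)\sqrt{1+2D\log_2(2+2|\theta|_\infty)}.
$$

*For a single $\theta$ fixed before sampling, one may take $\lambda=\lambda_0$ and $R=S_i(f_\theta)$.*

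*Proof.* **Step 1: the residual at a training point.** Fix $\theta$, $i$ and a sample trajectory. Write $t=t_i$ and $w=\nabla\psi_\theta$. Let $z=(x,p)$ and $z'$ be the points of the trajectory at times $t$ and $t+h$, and let $e$ and $e'$ be their fitting errors. Define the discrete velocity $v$ and the affine map $A$ by

$$
v=(v_1,v_2)=\frac{z'-z}{h},\qquad A(\xi_1,\xi_2)=\partial_tw(x,t)+\nabla w(x,t)\,\xi_1-\xi_2 .
$$

The quotient $(\Phi_h(z)-z)/h$ is the mean of $V(\Phi_s(z))$ over $s\in[0,h]$. This arc lies in $K$, so $|\Phi_s(z)-z|\le bs$. Hence (A2) gives

$$
|v|\le b,\qquad |V(z)-v|\le\tfrac12Lbh+ch^{r-1}. \tag{3.2}
$$

Since $w(x,t)=p+e$, the chain rule gives

$$
\mathcal R[\psi_\theta](x,t)=A\big(V(x,p+e)\big). \tag{3.3}
$$

Since $e'-e=w(x+hv_1,t+h)-w(x,t)-hv_2$, Taylor's formula on the convex set $Q$ gives

$$
\Big|\frac{e'-e}{h}-A(v)\Big|\le\tfrac12\Lambda(1+b)^2h. \tag{3.4}
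$$

The linear part of $A$ sends $(\xi_1,\xi_2)$ to a vector of length at most $m|\xi_1|+|\xi_2|$. Therefore (3.2)–(3.4) and (A1) yield

$$
\begin{aligned}
f_\theta(x,t)&\le|A(v)|+|A(V(z))-A(v)|+|A(V(x,p+e))-A(V(z))|\\
&\le\frac{|e'-e|}{h}+\tfrac12\Lambda(1+b)^2h+(m+1)\big(\tfrac12Lbh+ch^{r-1}\big)+(mL_1+L_2)|e|.
\end{aligned}
$$

Averaging over the samples, we obtain for every $\theta$

$$
\frac1N\sum_{k=1}^Nf_\theta(\tilde x_i^{(k)},t_i)\le\tfrac12\lambda_0h+\eta h^{r-1}+\delta_i^{N,h}+\nu\varepsilon_i^N. \tag{3.5}
$$

**Step 2: from the sample mean to the integral.** Put $\ell=\ln(2M/\epsilon)$ and

$$
\Delta_i(f)=\int f(x,t_i)\,d\tilde\rho_{t_i}(x)-\frac1N\sum_{k=1}^Nf(\tilde x_i^{(k)},t_i).
$$

For a fixed $\theta$, apply (2.1) with $a=\ell$ at each of the $M$ nodes. With probability at least $1-\epsilon$, this gives $\Delta_i(f_\theta)\le S_i(f_\theta)\sqrt{\ell/(2N)}$ for all $i$. Adding (3.5) proves the last assertion of the theorem.

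To treat all $\theta$, list the lattice $M^{-1}\mathbb Z^D$ as $\vartheta_1,\vartheta_2,\dots$ in order of nondecreasing sup norm, and set $\phi_n=f_{\vartheta_n}$. Apply (2.1) to $\phi_n$ with $a=\ell+2\ln n$. The failure probabilities, summed over $i$ and $n$, total at most $\frac\epsilon2\sum_nn^{-2}<\epsilon$. Also, $\Delta_i(\phi_n)\le S_i(\phi_n)$ always. Thus, with probability at least $1-\epsilon$,

$$
\Delta_i(\phi_n)\le S_i(\phi_n)\min\Big\{1,\sqrt{\frac{\ell+2\ln n}{2N}}\Big\}\qquad\text{for all }i,n.
$$

Changing a function by at most $\gamma$ changes $\Delta_i$ by at most $2\gamma$ and $S_i$ by at most $\gamma$. So, on the same event,

$$
\Delta_i(f_\theta)\le3\max_Q|f_\theta-\phi_n|+S_i(f_\theta)\sqrt{\frac{\ell+2\ln n}{2N}}\qquad\text{for all }\theta,i,n. \tag{3.6}
$$

Given $\theta$, round each coordinate toward zero to obtain a lattice point $\vartheta_n$. Then

$$\max_Q|f_\theta-\phi_n|\le G/M=Gh/T.$$

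Since $|\vartheta_n|_\infty\le|\theta|_\infty$, its index satisfies $n\le(2M|\theta|_\infty+1)^D$. Using $\ell\ge\ln(2M)\ge\ln2$, we get

$$
\ln n\le D\big(\ln(2M)+\ln(1+|\theta|_\infty)\big)\le D\ell\log_2(2+2|\theta|_\infty).
$$

Substituting these two bounds into (3.6) and adding (3.5) proves (3.1). ∎

For a fixed network, $\nu$ and $R$ are exactly the constants obtained in [2]. Appendix A shows that all our constants stay bounded as $h\to0$. Appendix B explains why $R$ must be enlarged when the network depends on the samples. Neither appendix is used in the proof above. As in [2], the estimate remains valid after characteristics cross, since no solution of (1.1) enters the argument.

**Remark 3.1 (The last node).** At $i=M$, one can avoid the extra integrator step by expanding at the endpoint $z'$ of the preceding segment. The only change in Step 1 is the bound $|V(z')-v|\le Lbh+|V(z)-v|$. Thus (3.1) also holds at $i=M$ with $\delta_{M-1}^{N,h}$ in place of $\delta_M^{N,h}$, once $\lambda$ is increased by $2(m+1)Lb$.

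**Remark 3.2 (No regularity in $\theta$).** Suppose (A3) holds only in $(x,t)$, for each $\theta$. Step 1 and the fixed-network case are unchanged. Inequality (3.6) holds for any deterministic sequence of nonnegative continuous functions $\phi_n$ on $Q$. Choose a sequence that is dense among such functions, and let $n(\theta)$ be the first index with $\max_Q|f_\theta-\phi_n|\le h$. Since $\ell\ge\ln 2$, we obtain (3.1) for all $\theta$ with

$$\lambda=\lambda_0+6,\qquad R=S_i(f_\theta)\sqrt{1+2\log_2n(\theta)}.$$

These constants are still independent of $N$, $\epsilon$ and the samples. Now $R$ may depend on $h$, which the statement in [2] permits through the dependence on $\tilde\Phi_h$. Regularity in $\theta$ serves only to make $R$ explicit and bounded as $h\to0$.

## 4. Conclusion

The posterior estimate of Cui, Liu and Zhou follows from the chain rule (3.3), the Taylor expansion (3.4) and Hoeffding's inequality. It holds for every step size and for the output of any training procedure. Neither convexity of $H$ nor symplecticity of the integrator is needed. We have not considered the variant in [2, Appendix F], which assumes a classical solution and uses different training-error terms.

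## Appendix A. Discussion on the dependence on $h$

We show that one ball $K$ serves for all $M$. Since $h\le T$, the constants of Theorem 3.1 are then bounded uniformly in $M$ and $i$, for each $\theta$. The argument is the usual convergence proof for one-step methods [4, Section II.3].

Let $K'$ be the closed unit neighborhood of the compact set

$$\{\Phi_t(x_0,\nabla g(x_0)):\ x_0\in\operatorname{supp}\rho_0,\ 0\le t\le2T\}.$$

Put $c'=\sup_{K'}C$ and $d_i=|\tilde z_i-\Phi_{t_i}(\tilde z_0)|$. The map $\Phi_h$ is $e^{Lh}$-Lipschitz, so $d_i\le1$ implies $d_{i+1}\le e^{Lh}d_i+c'h^r$. If $2Tc'e^{2LT}h^{r-1}\le1$, induction gives

$$d_i\le c't_ie^{Lt_i}h^{r-1}\le1,\qquad 0\le i\le M+1.$$

Only finitely many values of $M$ remain, and each gives a bounded set of trajectories. All numerical trajectories therefore lie in one bounded set. The union of its images under $\Phi_s$, $0\le s\le T$, is also bounded, which proves the claim.

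## Appendix B. Discussion on the dependence on the samples

We show that under (A1)–(A3), the choice $R=S_i(f_\theta)$ can fail for a minimizer of the loss.

Take $d=T=1$, $H=p^2/2$, $g=0$, $\tilde\Phi_h=\Phi_h$, and $\rho_0$ uniform on $[0,1]$. All particles are at rest, so we may take $\varrho=1$ and $c=0$. Consider the smooth family with $D=N$ parameters

$$
\psi_\theta(x,t)=t\int_0^xq_\theta(y)\,dy,\qquad q_\theta(x)=\prod_{k=1}^N\tanh^2\big(4N(x-\theta_k)\big).
$$

The choice $\theta_k=x_0^{(k)}$ makes every fitting error zero. It therefore minimizes the loss and gives $\varepsilon_i^N=\delta_i^{N,h}=0$.

The residual is $q_\theta+t^2q_\theta q_\theta'$. We have $0\le q_\theta\le1$ and $1-q_\theta\le\sum_k\operatorname{sech}^2(4N(x-\theta_k))$. Hence

$$\int_0^1q_\theta\,dx\ge\frac12,\qquad \int_0^1q_\theta q_\theta'\,dx\ge-\frac12.$$

The left side of (3.1) at $i=1$ is thus at least $(1-h^2)/2$.

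For $j=1,2$, the $j$-th derivative of $q_\theta(x)$ in $(\theta,x)$, measured with respect to the sup norm, is $O(N^{2j})$. It follows that $\lambda=O(N^4)$ and $S_1(f_\theta)\le1+O(h^2N^2)$. Now take $M=N^5$ and fix $\epsilon$. With $R$ replaced by $S_1(f_\theta)$, the right side of (3.1) is $O(\sqrt{\ln N/N})$. The resulting inequality fails for every sample once $N$ is large.

This example does not contradict the statement of [2, Theorem 3.1], whose constants are unspecified. It shows that, in general, the sampling constant must reflect the size of the family from which the network is selected.
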